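\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathbb{R}}

\title{Rank-1 Bilinear Games: A Short Proof of Polynomial Time Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a {\em bilinear game} two players choose points $x$ and $y$ from non-empty compact polytopes, given by linear constraints, and receive $x^TAy$ and $x^TBy$. Garg, Jiang and Mehta showed that if the data are rational and $rank(A+B)\le 1$, then an exact Nash equilibrium can be computed in polynomial time. We give a short proof of this theorem from textbook facts on linear programming.

Earlier proofs run a binary search along the equilibria of a one-parameter family of games, and have to determine the structure of that set first. We replace this analysis by one inequality, obtained by mixing the solutions at the two ends of the search interval. Degenerate games need no separate treatment.
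\end{abstract}

\section{Introduction}
Every finite game has a Nash equilibrium (NE) \cite{nash}, but finding one is PPAD-complete already for two players \cite{cdt,dgp}. Zero-sum games, in contrast, are solved by linear programming. Kannan and Theobald \cite{kt} proposed to measure how far a bimatrix game $(A,B)$ is from being zero-sum by its {\em rank}, which is $rank(A+B)$. Adsul, Garg, Mehta and Sohoni \cite{agms} solved games of rank $1$ in polynomial time, and Mehta \cite{mehta} proved that rank $3$ is PPAD-hard.

Many games have too many pure strategies to be written in bimatrix form, and yet have a small description in which polytopes take the place of the simplices of mixed strategies. The sequence form of Koller, Megiddo and von Stengel \cite{kms} is the best known example. Garg, Jiang and Mehta \cite{gjm} named such games {\em bilinear}. Their main theorem \cite[Theorem 1]{gjm}, which is the subject of this paper, says that rank-$1$ bilinear games are also solvable in polynomial time.

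The known algorithms rest on an idea of \cite{agms}. Write $A+B=\alpha\beta^T$, and replace the quantity $\alpha^Tx$ in the second player's payoff by a parameter $\lambda$. The resulting game is solved by a linear program (LP), and a solution with $\alpha^Tx=\lambda$ is a NE of the given game. So one does binary search on $\lambda$, guided by the sign of $\alpha^Tx-\lambda$. The difficulty is to make this search end with an exact equilibrium, since the LP may have many solutions and the one returned may jump as $\lambda$ varies.

Two ways of doing so are in the literature. Garg et al. \cite{gjm}, following \cite{agms}, assume non-degeneracy and study the fully-labeled pairs of two polyhedra. They show that these form a graph of degree two, that every value of $\lambda$ occurs on it, and that it is a single path on which $\lambda$ is monotonic. Their algorithm reconstructs edges of this path, and the degenerate case is referred to standard techniques. Adsul, Garg, Mehta, Sohoni and von Stengel \cite{agmss} later gave a proof for bimatrix games that includes the degenerate ones. It uses the theory of parametric LPs of Adler and Monteiro \cite{am} to describe the solutions as a chain of polyhedra, in terms of breakpoints and of the inequalities that can be strict on each optimal face.

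\medskip
\noindent{\bf Our Contribution.}
We show that no description of the solution set is needed. In Section \ref{prelim} we attach to each point of the first player's best response polyhedron a {\em gap}. It is the value of an LP, and a gap of zero yields a NE. In Section \ref{rank1} we prove that in a rank-$1$ game, the gap at the left end of the search interval $[a,b]$ is at most $W(b-a)$, where $W$ depends only on the game (Lemma \ref{mix}). The gap of a vertex is a rational number of polynomial bit length, so it is zero after polynomially many halvings. The table compares the three proofs. All of them use LP duality, an LP solver and bounds on bit lengths.

\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
{\bf Proof} & {\bf Games} & {\bf Degeneracy} & {\bf Further ingredients}\\ \hline\hline
Garg et al. \cite{gjm} & bilinear & deferred & labels, monotone path, its edges\\ \hline
Adsul et al. \cite{agmss} & bimatrix & included & breakpoints, optimal faces\\ \hline
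This paper & bilinear & included & one convex combination\\ \hline
\end{tabular}
\end{center}

The parameter and the binary search are due to \cite{agms}, and our primal-dual pair is that of \cite{agmss}, written for polytopes as in \cite{gjm}. The gap comes from the quadratic program of Mangasarian and Stone \cite{ms}, and testing a vertex for equilibrium by an LP appears in \cite[Section 5]{gjm}. Deducing exactness from an exponentially small error is a standard device of linear programming \cite{schrijver}. What we add is Lemma \ref{mix}, and the observation that it makes the structural analysis unnecessary. Two earlier results are close to it in spirit. Chen, Teng and Valiant \cite{ctv} proved a convexity property of approximate equilibria of zero-sum games. Patris and Panageas \cite{pp} combined a search over $\lambda$ with a learning rule, and reached an $\epsilon$-approximate NE of a rank-$1$ bimatrix game in $O(\epsilon^{-2}\log(1/\epsilon))$ iterations.

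\section{Bilinear Games and the Equilibrium Gap}\label{prelim}
{\bf Notations.} Vectors are columns, and inequalities between vectors hold coordinatewise. The bit length of a rational number counts the bits of both its numerator and its denominator.

We use the following facts on LPs with rational data, and no other outside results (see \cite[Chapters 7, 10, 13 and 14]{schrijver} and \cite[Section 6.5]{gls}).
\begin{itemize}
\item {\em Duality.} A feasible LP whose objective is bounded in the direction of optimization has an optimal solution. So does its dual, and the two optimal values are equal.
\item {\em Solvability.} An optimal solution of such an LP can be found in polynomial time. If the feasible set contains no line, then an optimal vertex can be found in polynomial time.
\item {\em Size.} The optimal value has bit length polynomial in that of the LP. Every vertex of the feasible set has bit length polynomial in that of the constraints.
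\end{itemize}

A bilinear game consists of two $M\times N$ payoff matrices $A$ and $B$, and two non-empty compact strategy sets
\[
X=\{x\in\Real^M \mid Ex=e,\ x\ge0\},\qquad Y=\{y\in\Real^N \mid Fy=f,\ y\ge0\}.
\]
The data $(A,B,E,F,e,f)$ are rational, with total bit length $\mathcal L$. After deleting redundant equations by Gaussian elimination, we may assume that the rows of $E$ are linearly independent.

\begin{definition}
A pair $(x,y)\in X\times Y$ is a NE if $x$ maximizes $x'^TAy$ over $x'\in X$, and $y$ maximizes $x^TBy'$ over $y'\in Y$.
\end{definition}

The {\em best response polyhedra} of the two players are
\[
P=\{(y,p)\mid y\in Y,\ Ay\le E^Tp\},\qquad Q=\{(x,q)\mid x\in X,\ B^Tx\le F^Tq\}.
\]
For any fixed $y\in Y$ and $x\in X$, duality gives
\begin{equation}\label{br}
\max_{x'\in X}x'^TAy=\min_{p:\,(y,p)\in P}e^Tp,\qquad
\max_{y'\in Y}x^TBy'=\min_{q:\,(x,q)\in Q}f^Tq .
\end{equation}
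In particular, $P$ and $Q$ are non-empty. Define the {\em gap} of a point $v=(y,p)\in P$ as
\begin{equation}\label{gap}
g(v)=\min\{\,e^Tp+f^Tq-x^T(A+B)y \mid (x,q)\in Q\,\}.
\end{equation}
As $y$ and $p$ are fixed, this is an LP in $(x,q)$.

\begin{lemma}\label{zero}
For every $v=(y,p)\in P$ the minimum in (\ref{gap}) is attained, and $g(v)\ge0$. If $g(v)=0$ and $(x,q)$ attains it, then $(x,y)$ is a NE.
\end{lemma}
\begin{proof}
The objective equals $(e^Tp-x^TAy)+(f^Tq-x^TBy)$. By (\ref{br}), each bracket is at least the amount that the corresponding player gains by switching to a best response, and this amount is non-negative. So the LP is feasible and bounded below by zero. If the objective is zero, then neither player can gain. \qed
\end{proof}

\section{Rank-1 Games and Binary Search}\label{rank1}
From now on let $rank(A+B)\le1$, and write $A+B=\alpha\beta^T$. If the $(i,j)$ entry of $A+B$ is non-zero, we take $\alpha$ to be column $j$, and $\beta^T$ to be row $i$ divided by that entry. If $A+B=0$, we take both vectors to be zero. For a rational $\lambda$, consider the following LP in $(y,p)$ and its dual in $(x,q)$.
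\begin{equation}\label{pd}
\begin{array}{rl}
\mbox{max:} & \lambda\beta^Ty-e^Tp\\
\mbox{s.t.} & (y,p)\in P
\end{array}
\qquad\qquad
\begin{array}{rl}
\mbox{min:} & f^Tq\\
\mbox{s.t.} & \lambda\beta-A^Tx\le F^Tq;\ \ x\in X
\end{array}
\end{equation}
Here $x$ is the dual variable of $Ay-E^Tp\le0$, and $q$ is that of $Fy=f$.

For any fixed $x'\in X$, the primal objective is at most $\lambda\beta^Ty-x'^TAy$ by (\ref{br}), and this is bounded on $Y$. So both programs have optimal solutions. Moreover, $P$ contains no line. Indeed, along such a line $y$ would be constant because $Y$ is bounded. Then $E^Tp$ would be constant because it is bounded below by $Ay$, and so would $p$, because the rows of $E$ are independent.

Thus, in time polynomial in $\mathcal L$ and the bit length of $\lambda$, we can compute an optimal {\em vertex} $v_\lambda=(y_\lambda,p_\lambda)$ of $P$ and an optimal dual solution $(x_\lambda,q_\lambda)$. If there are several, any choice will do. Let
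\[
W=\max_{y\in Y}\beta^Ty-\min_{y\in Y}\beta^Ty .
\]

\begin{lemma}\label{mix}
If $a\le b$, $\alpha^Tx_a\ge a$ and $\alpha^Tx_b\le b$, then $g(v_a)\le W(b-a)$.
\end{lemma}
\begin{proof}
Since $\alpha^Tx_a-a\ge0\ge\alpha^Tx_b-b$, there is a $t\in[0,1]$ for which
\[
(x,\lambda,q)=(1-t)\,(x_a,a,q_a)+t\,(x_b,b,q_b)
\]
satisfies $\alpha^Tx=\lambda$. The dual constraints in (\ref{pd}) are jointly linear in $(x,\lambda,q)$, so they hold at this point. Hence $x\in X$ and $B^Tx=\lambda\beta-A^Tx\le F^Tq$, that is, $(x,q)\in Q$. Also $x^T(A+B)y_a=\lambda\beta^Ty_a$.

Let $\ell_a(s)=s\beta^Ty_a-e^Tp_a$ and $\ell_b(s)=s\beta^Ty_b-e^Tp_b$ be the objective values of $v_a$ and $v_b$ at parameter $s$. By duality, $f^Tq_a=\ell_a(a)$ and $f^Tq_b=\ell_b(b)$. Substituting $(x,q)$ in (\ref{gap}), and using that $\ell_a$ is affine, we get
\[
g(v_a)\ \le\ f^Tq-\ell_a(\lambda)\ =\ (1-t)\ell_a(a)+t\ell_b(b)-\ell_a(\lambda)\ =\ t\,\bigl(\ell_b(b)-\ell_a(b)\bigr).
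\]
The affine function $\ell_b-\ell_a$ is at most zero at $a$, where $v_a$ is optimal, and its slope is $\beta^T(y_b-y_a)\le W$. So its value at $b$ is at most $W(b-a)$, and $g(v_a)\le tW(b-a)\le W(b-a)$. \qed
\end{proof}

\subsection{Algorithm}
The algorithm keeps an interval $[a,b]$, together with the solutions of (\ref{pd}) computed at its two ends. It halves the interval until the gap of $v_a$ vanishes.

\begin{itemize}
\item[$\boldsymbol{S_1}$] Set $a=\min_{x\in X}\alpha^Tx$ and $b=\max_{x\in X}\alpha^Tx$. Solve (\ref{pd}) for $\lambda=a$ and $\lambda=b$.
\item[$\boldsymbol{S_2}$] Find an optimal solution $(x,q)$ of (\ref{gap}) for $v=v_a$. If $g(v_a)=0$, then return $(x,y_a)$.
\item[$\boldsymbol{S_3}$] Let $c=(a+b)/2$ and solve (\ref{pd}) for $\lambda=c$. If $\alpha^Tx_c\ge c$, then replace $a$ by $c$, and otherwise replace $b$ by $c$. Go to $S_2$.
\end{itemize}

\noindent{\bf Correctness.}
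Any pair returned is a NE, by Lemma \ref{zero}. The inequalities $\alpha^Tx_a\ge a$ and $\alpha^Tx_b\le b$ hold after $S_1$ because $x_a,x_b\in X$, and $S_3$ preserves them. Let $R$ be the length of the initial interval. By Lemma \ref{mix}, after $k$ executions of $S_3$ we have
\begin{equation}\label{halve}
0\le g(v_a)\le 2^{-k}WR .
\end{equation}

\noindent{\bf Time Complexity.}
It remains to see that a positive gap cannot stay below this bound for long.

\begin{theorem}\label{main}
For every bilinear game with rational data, non-empty compact strategy sets and $rank(A+B)\le1$, degenerate or not, the algorithm returns an exact NE in time polynomial in the bit length $\mathcal L$ of the game.
\end{theorem}
\begin{proof}
The point $v_a$ is always a vertex of $P$, and $P$ does not depend on $a$. So the bit length of $v_a$, and hence that of the LP (\ref{gap}) solved in $S_2$, is bounded by a polynomial in $\mathcal L$ that does not depend on $k$. The same is then true of its optimal value $g(v_a)$. Each of $W$ and $R$ is the difference of the values of two LPs of polynomial bit length. Let $K=poly(\mathcal L)$ bound the bit lengths of $W$, $R$ and all these gaps. Then $W,R\le2^K$, and $g(v_a)$ is either zero or at least $2^{-K}$. For $k=3K+1$, inequality (\ref{halve}) rules out the second case. So the algorithm stops after at most $3K+1$ executions of $S_3$.

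Every parameter used has the form $\min_{x\in X}\alpha^Tx+jR/2^k$, with integers $0\le k\le3K+1$ and $0\le j\le2^k$, and so has polynomial bit length. Therefore the algorithm solves polynomially many LPs, each of polynomial bit length. \qed
\end{proof}

\begin{remark}
The existence of a NE was never assumed. For games of rank at most $1$ it follows from the proof, without a fixed point theorem.
\end{remark}

\section{Conclusion}
We have reproved the theorem of Garg, Jiang and Mehta on rank-$1$ bilinear games by following a single number, the gap of the current vertex, through the binary search. The rank condition makes the parameter a scalar, so that a change of sign provides the convex combination in Lemma \ref{mix}. The finer structure developed in \cite{agms,agmss} is still what one uses to list all equilibria of a rank-$1$ bimatrix game, but it is not needed to find one. Our bound on the number of LPs depends on the bit length of the data, and we do not know whether an equally short argument gives a bound polynomial in $M$ and $N$ alone.

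\end{document}
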